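\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PB}{\noindent{\em Proof:\ }}
\newcommand{\PE}{\hfill qed\par\medskip}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lift}{\operatorname{Lift}}

\begin{document}

\title{Pattern Formation in Multi-Agent Swarms\\ by Blind Stochastic Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents
\newpage

\begin{abstract}
We consider the swarm of Segall and Bruckstein: $n$ identical, anonymous, memoryless agents in the plane, each attracted linearly to the agents within distance $R$, and a broadcast velocity that is added by a random set of ad-hoc leaders. The broadcast is known to translate such a swarm and to stretch it along a line. We show that it also controls the shape, with no feedback and no change to the agents. For any $n\ge3$ points at mutual distances at least $R$ and of diameter at most $D$, we construct one signal that takes every initial configuration of diameter at most $D$, connected or not, to within $\varepsilon$ of a translate of these points, one agent per point. We assume that the leaders stay fixed during a transmission and are drawn anew for the next one, each agent independently with probability $\beta$. For fixed $\beta\in(0,1)$, $\beta\ne1/2$, the signal fails with probability at most $\delta+4e^{-cn}$, where $c=c(\beta)>0$. It uses $O(\log(n/\delta))$ transmissions, and its duration and speed are polynomial in $n$, $D/R$, $R/\varepsilon$ and $1/\delta$. For $\beta=1/2$ we obtain the pattern up to a half-turn, with failure probability $\delta+O(n^{-1/2})$, and this ambiguity cannot be removed. Limited visibility is essential: with unlimited visibility, a swarm that starts at one point forms the pattern accurately with exponentially small probability, whatever the signal.
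\end{abstract}

\section{Introduction}\label{intro}

We study a swarm of agents that can only gather, and a controller that can only broadcast one velocity vector. A random part of the swarm detects the broadcast. The controller is \emph{blind}: it never sees an agent, a statistic of the swarm, or who detected the signal. Segall and Bruckstein \cite{SB} introduced this system and showed that, on a fixed connected visibility graph, a constant signal aligns the swarm on a line and moves it at a fraction of the commanded velocity. It is natural to expect that little more is possible, since the input has two components and the agents have neither names nor memory.

We prove that a sufficiently fast signal, computed in advance, can instead put the swarm into any pattern whose points are at least the visibility range apart. The mechanism is the following. When the leaders are swept rapidly over the followers, a leader and a follower interact only at the moments when the sweep brings them together. By choosing how long to dwell at each displacement, the controller chooses the average force between them as a function of their relative position. We show that every smooth potential can be obtained in this way, up to a slowing of time. We then use such potentials to gather the swarm, to elect two agents, to rank all the others, and to send each agent to its own target.

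\subsection{Statement of problem}\label{problem}

There are $n\ge3$ point agents with positions $p_i\in\mathbb R^2$ and visibility range $R$. A \emph{signal} is a piecewise constant function $u(t)\in\mathbb R^2$, divided into $k$ consecutive \emph{transmissions}. Arbitrary silent pauses are allowed between transmissions. During a transmission $u$ may change, but the set $N^l$ of leaders and the set $N^f$ of followers do not. We write $n_l=|N^l|$, and we say that two agents have the same \emph{type} if both are leaders or both are followers.

Let $b_i^r=1$ if agent $i$ is a leader in transmission $r$, and $b_i^r=0$ otherwise. The $n\times k$ matrix $(b_i^r)$ is the \emph{reception record}. In the stochastic model its entries are independent and equal to $1$ with probability $\beta$.

A \emph{pattern} is a set $Z=\{z_1,\dots,z_n\}$ with $|z_i-z_j|\ge R$ for $i\ne j$. This spacing is necessary for $n$ distinct positions to stay at rest after the signal ends. A configuration $p$ is \emph{$\varepsilon$-close} to a configuration $x$ if there is a vector $v$ with $|p_i-x_i-v|\le\varepsilon$ for all $i$. The swarm \emph{forms $Z$ within $\varepsilon$} if it is $\varepsilon$-close to $Z$ after relabeling.

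The controller knows $n$, $R$, $\beta$, $Z$ and a bound $D$ on the diameters of $Z$ and of the initial configuration. It must choose one signal after which the swarm forms $Z$. The \emph{cost} of a signal is the largest of three numbers: its duration without the pauses, its number of constant pieces, and $\max|u|/R$.

\subsection{The dynamics of the agents}\label{dyn}

Except in Section \ref{scaled}, we use the uniform influence model of \cite{SB}:
\begin{equation}\label{model}
\dot p_i=\sum_{j\ne i}\sigma_{ij}(t)\,(p_j-p_i)+b_i(t)\,u(t).
\end{equation}
Here $b_i(t)$ is the current leader indicator, and $\sigma_{ij}=\sigma_{ji}$ equals $1$ if $|p_i-p_j|<R$ and $0$ if $|p_i-p_j|>R$. At distance exactly $R$ we allow any value in $[0,1]$. With this convention absolutely continuous solutions exist \cite{Fil}, and they include those of \cite{SB}. They need not be unique, and our constructions work for every solution.

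We write the interaction term as $K(p_j-p_i)$, where $K(y)=y$ for $|y|<R$ and $K(y)=0$ for $|y|>R$. In all proofs we choose the unit of length so that
\[
R=1/2 .
\]

\subsection{Literature survey and contribution}\label{survey}

We group the earlier work by the resource that is used to control the swarm, and compare each group with our setting.

\begin{enumerate}
\item \underline{Steering by broadcast}\\
Besides the alignment result, \cite{SB} proves that a complete visibility graph stays complete if $|u|\le nR$. For incomplete graphs it finds no cohesion condition that is independent of the topology. The paradigm is developed further in \cite{SB22}. Barel, Manor and Bruckstein \cite{BMB} steer a swarm by observing its centroid. The aim of these works is to control the motion of the swarm as a whole. We control its shape. We also show that lost connectivity can be restored by one fast transmission, for every topology and every leader set with $0<n_l<n$, given a bound on the diameter (Theorem \ref{T-gather}). Independent noise can synchronize related discrete-time models \cite{Su1,Su2}; our gathering result is deterministic and has polynomial cost.

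\item \underline{Feedback}\\
Azuma, Yoshimura and Sugie \cite{AYS} solve coordination tasks with a broadcast computed from the observed performance of the group. Piccoli, Pouradier Duteil and Tr\'elat \cite{PPT} keep attracting agents apart by state feedback applied to individual agents. Our controller observes nothing.

\item \underline{Patterns stored in the agents}\\
In the usual pattern formation problem \cite{SY,RCN,BCH} the agents are given the target and run an algorithm for reaching it. Our agents run (\ref{model}) for every target. The pattern is encoded only in the signal.

\item \underline{Common inputs with walls or with unequal agents}\\
A common input can position many agents if they respond to it differently \cite{Bretl}. Shahrokhi, Mahadev and Becker \cite{SMB} position identical agents from known starting points by using friction against walls; this is the closest result we know. Obstacles can also remove uncertainty without sensing \cite{EM,Tilt}. Here the plane is empty, the initial positions are unknown, and the agents differ only in an unobserved reception record.

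\item \underline{Controllability}\\
On a fixed graph, symmetries obstruct leader--follower controllability \cite{RJME}. Agrachev and Letrouit \cite{AL} prove simultaneous controllability of finitely many point clouds when the controller switches among generic interaction laws. Our last stage is an explicit instance of simultaneous control. However, our interaction law is fixed, and a continuum of unknown initial states must first be reduced to polynomially many.

\item \underline{Fast periodic forcing}\\
It is classical that a dither replaces a nonlinearity by its convolution with the distribution of the dither \cite{ZS,IJJV}. Periodic driving is also used in physics to reshape interactions \cite{GLM,Lee}. We borrow this averaging idea. What we add to it is an inversion of the convolution for the kernel $K$, with polynomial bounds, and a protocol for anonymous agents that runs on the resulting forces.
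\end{enumerate}

\subsection{Paper outline}

Section \ref{single} treats a single transmission and develops the tools. Section \ref{multi} combines several transmissions and proves the main results, Theorems \ref{T-main} and \ref{T-prob}. Section \ref{steer} shows how to move a pattern once it is formed. Section \ref{limits} gives obstructions, and Section \ref{summary} lists open questions. One Fourier computation is deferred to Appendix \ref{app}.

\section{Group dynamics in a single transmission}\label{single}

\subsection{Definitions}

\begin{itemize}
\item The \emph{offset} of a leader $i$ and a follower $j$ is $p_j-p_i$. A \emph{pair} always means a leader and a follower.
\item For $\rho,A\ge1$, $\mathcal G(\rho,A)$ is the set of smooth functions $g:\mathbb R^2\to\mathbb R$ that are supported in $|y|\le\rho$ and whose partial derivatives of order at most $8$ are bounded by $A$.
\item $\chi$ is a fixed smooth function, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$.
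\item $s(t)=\int_0^tu$, with time measured from the start of the piece of signal under consideration, and $\hat p_i=p_i-b_is$.
\end{itemize}
For a leader $i$ and a follower $j$ put $c_{ij}=\hat p_j-\hat p_i$. Then (\ref{model}) becomes
\begin{equation}\label{frame}
\begin{aligned}
\dot{\hat p}_i&=\sum_{i'\in N^l}K(\hat p_{i'}-\hat p_i)+\sum_{j\in N^f}K(c_{ij}-s), &&i\in N^l,\\
\dot{\hat p}_j&=\sum_{j'\in N^f}K(\hat p_{j'}-\hat p_j)-\sum_{i\in N^l}K(c_{ij}-s), &&j\in N^f.
\end{aligned}
\end{equation}
In particular, for every signal and every agent,
\begin{equation}\label{slow}
|\dot{\hat p}_i|\le n/2 .
\end{equation}

\subsection{Input induced interactions}

If $s$ moves quickly and its occupation density is $\nu$, then a pair feels the convolution $K*\nu$. The following lemma, proved in Appendix \ref{app}, says that this convolution can be prescribed.

\begin{lemma}\label{L-deconv}
There is an absolute constant $C_0\ge1$ with the following property. Let $g\in\mathcal G(\rho,A)$ and $\Lambda=C_0A\rho^{10}$. Then there is a probability density $\nu\le1$, supported on a square $Q\subseteq[-4\rho,4\rho]^2$, such that
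\[
\int K(c-y)\,\nu(y)\,dy=\frac{\nabla g(c)}{\Lambda}\qquad\text{for }|c|\le\rho .
\]
\end{lemma}

Throughout we put $E=16n^2\Lambda^2$. This number is polynomial in $n,\rho,A$.

\begin{theorem}\label{T-cycle}
Let $g\in\mathcal G(\rho,A)$ and $0<\Delta\le1/E$. There is a signal, called a \emph{cycle} for $g$ with step $\Delta$, of duration $\Lambda\Delta$, of cost $O(\rho^3\Delta^{-4})$, and with $\int u=0$, that has the following property. For any leader set and any configuration $p$ whose offsets have length at most $\rho$, the configuration $p^+$ after the cycle satisfies
\begin{equation}\label{euler}
\begin{aligned}
p_i^+&=p_i+\Delta\sum_{j\in N^f}\nabla g(p_j-p_i)+\sum_{i'\in N^l}\alpha_{ii'}(p_{i'}-p_i)+e_i, &&i\in N^l,\\
p_j^+&=p_j-\Delta\sum_{i\in N^l}\nabla g(p_j-p_i)+\sum_{j'\in N^f}\alpha_{jj'}(p_{j'}-p_j)+e_j, &&j\in N^f.
\end{aligned}
\end{equation}
Each error $e_i,e_j$ has length at most $E\Delta^2$. The weights $\alpha$ lie in $[0,\Lambda\Delta]$, and they vanish for two agents that are more than $R+E\Delta$ apart in $p$.
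\end{theorem}

\PB
Put $\tau=\Lambda\Delta$ and $\gamma=n\tau$, so that $\gamma\le E\Delta/16\le1/16$. Take $\nu$ and $Q$ from Lemma \ref{L-deconv}, and divide $Q$ into $O(\rho^2/\gamma^2)$ square cells of diameter at most $\gamma$. Let $s$ start at $0$, visit the centers of the cells along straight segments, and return to $0$. It rests at the center of a cell $S$ for time $(1-\gamma)\tau\int_S\nu$, and it travels at constant speed for a total time $\gamma\tau$. Since $\gamma,\tau\ge\Delta$, the cost is as stated.

Fix a pair and write $c(t)=c_{ij}(t)$. By (\ref{slow}), $|c(t)-c(0)|\le\gamma$ during the cycle. Suppose that $s$ rests in $S$ at time $t$, and let $y\in S$. The points $c(t)-s(t)$ and $c(0)-y$ are at most $2\gamma$ apart. So the values of $K$ at these points differ by at most $2\gamma$, unless $\big||c(0)-y|-R\big|\le2\gamma$. The exceptional $y$ form an annulus of area $4\pi\gamma$. On it $\nu\le1$, and the values of $K$ differ by at most $1$. The travel time and the factor $1-\gamma$ each contribute an error of at most $\gamma\tau/2$. Hence
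\[
\Big|\int_0^\tau K(c(t)-s(t))\,dt-\Delta\nabla g(c(0))\Big|\le(2+4\pi+1)\gamma\tau\le16\gamma\tau .
\]

For two agents $i,i'$ of the same type put $\alpha_{ii'}=\int_0^\tau\sigma_{ii'}\,dt$. Their relative position changes by at most $\gamma$. So their term in (\ref{frame}) integrates to $\alpha_{ii'}(p_{i'}-p_i)$ with error at most $\gamma\tau$, and $\alpha_{ii'}=0$ if they start more than $R+\gamma$ apart.

The total error for one agent is at most $16n\gamma\tau=E\Delta^2$. Finally $\hat p=p$ at both ends of the cycle, because $s(0)=s(\tau)=0$.
\PE

Thus a cycle performs one Euler step for a system in which leaders and followers interact through a potential chosen by the controller.

\subsection{Gathering with an arbitrary visibility graph}

We use the standard contraction estimate for stochastic matrices.

\begin{lemma}\label{L-contract}
Let $0<n_l<n$, and let $P$ be a stochastic matrix with $P_{ij}\ge\Delta$ whenever $i=j$ or $i,j$ have different types. Then $\diam(Px)\le(1-\Delta)\diam(x)$ for every configuration $x$, on the line or in the plane.
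\end{lemma}

\PB
Any two rows $i,j$ have a column in which both entries are at least $\Delta$. If $i,j$ have the same type, take any agent of the other type, and otherwise take column $j$. This common mass cancels in $(Px)_i-(Px)_j$. What remains is $1-\Delta$ times a difference of two points of the convex hull of $x$.
\PE

\begin{theorem}\label{T-gather}
Let $0<\eta\le R\le D$. There is a single transmission, of cost polynomial in $n$, $D/R$ and $R/\eta$, that takes every configuration of diameter at most $D$ to a configuration of diameter at most $\eta$, for every leader set with $0<n_l<n$.
\end{theorem}

\PB
Take $g(y)=\frac12|y|^2\chi(y/4D)$. Then $g\in\mathcal G(2D,O(D^2))$, and $\nabla g(y)=y$ for $|y|\le D$. Repeat the cycle for $g$ with $\Delta=\eta/(4E)$. As long as the diameter is at most $D$, equation (\ref{euler}) reads $p^+=Pp+e$. The rows of $P$ sum to $1$, its entries are nonnegative, its entries between different types equal $\Delta$, and its diagonal entries are at least $1-n\Lambda\Delta\ge\Delta$. By Lemma \ref{L-contract},
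\begin{equation}\label{shrink}
\diam(p^+)\le(1-\Delta)\diam(p)+\Delta\eta/2 .
\end{equation}
So the diameter at the end of a cycle never exceeds $D$, and it is at most $\eta$ after $\lceil\Delta^{-1}\log(2D/\eta)\rceil$ cycles.
\PE

\subsection{Moving selected pairs of agents}

Next we use potentials that act only on the pairs with a given offset.

\begin{definition}
A \emph{handle} $(c,f)$ consists of an affine path $c:[0,1]\to\mathbb R^2$ and a force $f\in\mathbb R^2$. A \emph{plan} is a finite set of handles. Let $0<\mu\le1$, and fix a leader set. An affine motion $x(t)=(x_1(t),\dots,x_n(t))$, $0\le t\le1$, \emph{obeys the plan with margin $\mu$} if:
\begin{enumerate}
\item[(i)] distinct handles are at least $\mu$ apart at every time;
\item[(ii)] each pair $(i,j)$ is either \emph{attached} to a handle, meaning that $x_j(t)-x_i(t)=c(t)$ for all $t$, or its offset is at least $\mu$ away from every handle at every time;
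\item[(iii)] agents of the same type are always at least $R+\mu$ apart;
\item[(iv)] the velocity of a leader is the sum of the forces of the attached pairs that contain it, and the velocity of a follower is minus that sum.
\end{enumerate}
\end{definition}

\begin{lemma}\label{L-track}
Let $L\ge1$ and $0<\kappa\le\mu/8$. For every plan that satisfies (i) and whose paths and forces are bounded by $L$, there is a signal of cost polynomial in $n,L,1/\kappa$ with the following property. Let $x(t)$ be any motion, for any leader set, that obeys the plan with margin $\mu$ and has offsets bounded by $L$. If the swarm starts $\epsilon$-close to $x(0)$, where $\epsilon+\kappa\le\mu/8$, then it ends $(\epsilon+\kappa)$-close to $x(1)$.
\end{lemma}

\PB
Put
\[
g_t(y)=\sum_{(c,f)}\chi\Big(\frac{y-c(t)}{\mu}\Big)\;f\cdot(y-c(t)).
\]
By (i), at most one term is nonzero at any point, so $g_t\in\mathcal G(L+1,O(L\mu^{-8}))$. The gradient of $g_t$ equals $f$ within distance $\mu/4$ of $c(t)$, and it vanishes at distance at least $\mu/2$ from all handles. Take $\Delta=1/\lceil E/\kappa\rceil$ and send the cycles for $g_0,g_\Delta,\dots,g_{1-\Delta}$.

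Translate $x$ so that each agent starts within $\epsilon$ of $x_i(0)$. Suppose that each agent is within $\mu/8$ of $x_i(t)$ before the cycle for $g_t$. Then each offset is within $\mu/4$ of its value in $x(t)$. By (ii), $\nabla g_t$ equals the force of the handle on attached pairs and vanishes on the other pairs. By (iii), all the weights $\alpha$ vanish. By (iv) and (\ref{euler}), agent $i$ therefore moves by $x_i(t+\Delta)-x_i(t)$, with an error of at most $E\Delta^2$. The errors of all the cycles add up to at most $E\Delta\le\kappa$, which completes the induction.
\PE

Note that the signal depends on the plan and not on the motion. One signal serves all the motions that obey the plan, and this is what replaces feedback.

\section{Multiple transmissions}\label{multi}

\begin{definition}
A reception record with $k\ge2$ columns is \emph{regular} if its rows are distinct, its first column is not constant, and the number $m$ of leaders in the last transmission is not $0$, $n/2$ or $n$.
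\end{definition}

We construct the signal in four stages and follow its effect under a regular record. The first stage uses all $k$ transmissions. The other three are appended to the last transmission. We put $M=2^k-1$. The accuracy parameter $\eta\le1/100$ will be fixed in Section \ref{assemble}.

\subsection{Giving the agents addresses}\label{address}

Random bit strings are a familiar way to name anonymous processors \cite{IR}. Our agents have no memory, but their positions can hold the bits.

The first transmission begins with the signal of Theorem \ref{T-gather}, which leaves all the agents within $\eta$ of one point. Then, in each transmission $r=1,\dots,k$, the controller sends a constant pulse of duration $\eta/(nk)$ with $\int u=(-2^{r-1},0)$. By (\ref{slow}), the interactions displace an agent by less than $\eta$ during all the pulses together.

Pauses do no harm. At the start of a pause the agents lie in discs of radius at most $2\eta$ about points whose mutual distances are at least $1$. Different discs are out of sight of each other, and with $u=0$ the convex hull of an isolated group cannot grow. So each agent stays in its disc.

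After the last pulse the swarm is therefore $2\eta$-close to the configuration
\begin{equation}\label{line}
x_i=(\xi_i,0),\qquad \xi_i=-\sum_{r=1}^kb_i^r\,2^{r-1}.
\end{equation}
The integers $\xi_i$ are distinct. From now on the types refer to the last transmission. Since the last bit is the most significant one, $\xi_j-\xi_i\in\{1,\dots,M\}$ for every leader $i$ and follower $j$.

The controller does not know which addresses are occupied, and in general there are exponentially many possibilities. The next two stages reduce their number to fewer than $Mn$.

\subsection{Ranking the agents}

Consider a configuration in $\mathbb Z^2$ with distinct abscissae. For $c\in\mathbb Z^2$ and a positive integer $h$ we define an operation $\Lift(c,h)$. Call a pair \emph{active} if its offset is $c$; distinct active pairs are disjoint. The operation moves the follower of each active pair up by $h$ and its leader down by $h$. It is \emph{safe} for the configuration if, after it, only the active pairs have offset $c+(0,2h)$.

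\begin{lemma}\label{L-lift}
There are three plans, depending only on $c$ and $h$, such that whenever $\Lift(c,h)$ is safe it is carried out by three consecutive motions that obey these plans with margin $1/4$.
\end{lemma}

\PB
Let $w(t)$ traverse the three segments
\[
(0,0)\to(\tfrac14,0)\to(\tfrac14,h)\to(0,h),
\]
each in unit time. Each segment gives a plan with the single handle $c+2w(t)$ and the force $-\dot w$. Displace the active followers by $w(t)$ and the active leaders by $-w(t)$. The active pairs are attached, and (iv) holds. The abscissae of two agents of the same type always differ by at least $3/4=R+1/4$.

Consider an inactive pair with initial offset $c'\ne c$, and let $\theta\in\{0,1,2\}$ be the number of its members that move. Its offset minus the handle is
\[
c'-c-(2-\theta)\,w(t).
\]
If $\theta=2$, this is a nonzero lattice point. Let $\theta\le1$. On the first segment the vector is within $1/2$ of the nonzero lattice point $c'-c$. On the second segment its abscissa is at least $1/4$ away from the integers. On the third segment it is within $1/2$ of its final value, which is a nonzero lattice point by safety. So (ii) holds.
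\PE

For integers $\ell\ge0$ put
\[
h_\ell=3\ell^2+1,\qquad a_\ell=h_{\ell+1}-h_\ell=3(2\ell+1).
\]
The controller runs the following fixed program, in rounds $q=0,1,\dots,M-1$.
\begin{quote}
\textbf{Round $q$.} First apply $\Lift\big((M-q,0),\,h_{qn}\big)$. Then, for $d=1,\dots,M$, and for each $d$ for $\ell=qn,\dots,qn+n-2$, apply $\Lift\big((d,h_\ell),\,a_\ell\big)$.
\end{quote}
The \emph{level} of an agent is the absolute value of its ordinate. Followers only move up and leaders only move down, so the ordinate of an offset is the sum of two levels. The leftmost leader and the rightmost follower are called the \emph{heads}.

\begin{lemma}\label{L-rank}
Start from (\ref{line}), and define $q$ by $M-q=\max(\xi_j-\xi_i)$, the maximum being over all pairs. Then every operation of the program is safe, and the final levels are as follows.
\begin{enumerate}
\item[a)] The head leader has level $h_{qn+n-m-1}$. The followers other than the head follower have the levels $a_\ell$, $qn\le\ell<qn+n-m-1$, one each.
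\item[b)] The head follower has level $h_{qn+m-1}$. The leaders other than the head leader have the levels $a_\ell$, $qn\le\ell<qn+m-1$, one each.
\end{enumerate}
\end{lemma}

\PB
\emph{Rounds before $q$.} All offsets have ordinate $0$ and abscissa at most $M-q$, so no pair is ever active. The operations are safe because $c+(0,2h)$ has positive ordinate.

\emph{Round $q$.} The maximum $M-q$ is attained only by the two heads. The first operation takes them to level $h_{qn}$. It is safe, since all other level sums are then $0$ or $h_{qn}$.

We claim that the following holds for each head throughout the rest of the round. Its level is $h_\ell$ for some $\ell\ge qn$, and the non-heads of the other type that have left the axis have the levels $a_{qn},\dots,a_{\ell-1}$, one each. While this holds, there are three kinds of level sums:
\begin{equation}\label{sums}
\begin{array}{ll}
\text{two non-heads:}&\equiv0\pmod3,\\
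\text{two heads:}&\equiv2\pmod3,\\
\text{a head and a non-head:}&h_\ell+a\equiv1\pmod3,\quad a\in\{0,a_{qn},\dots,a_{\ell-1}\}.
\end{array}
\end{equation}
A sum of the third kind lies in $[h_\ell,h_{\ell+1})$, because $a<a_\ell$. So it determines both $\ell$ and $a$.

It follows that an active pair of $\Lift((d,h_\ell),a_\ell)$ consists of a head at level $h_\ell$ and an agent on the axis. The operation takes the head to $h_{\ell+1}$ and its partner to $a_\ell$. This preserves the claim, also when both heads are active at once.

To check safety, take a pair whose offset after this operation is $(d,h_\ell+2a_\ell)=(d,h_{\ell+1}+a_\ell)$. By (\ref{sums}) it consists of a head and an agent of level $a_\ell$, at horizontal distance $d$. Abscissae are unchanged by the operations. So that agent was lifted, together with that head, by the operation with indices $(d,\ell)$. This operation occurs only once, and hence the pair was active in it.

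Every non-head is lifted when $d$ equals its horizontal distance from the head of the other type. Indeed, the index of that head is then at most $qn+n-3$, which is in the range of the inner loop. So at the end of the round the levels are those in a) and b).

\emph{Rounds $q'>q$.} All levels now lie strictly between $0$ and $h_{q'n}$. So no level sum equals $0$ or $2h_{q'n}$, and the first operation is idle and safe. For the other operations, the ordinates $h_\ell$ and $h_{\ell+1}+a_\ell$ are congruent to $1$ modulo $3$ and are at least $h_{q'n}$. By (\ref{sums}), the level sums in this residue class are less than $h_{qn+n-1}$. These operations are also idle and safe.
\PE

\noindent\textbf{Example.} Let $n=3$ and $k=2$, with rows $(0,0)$, $(1,0)$, $(0,1)$. The addresses are $0,-1,-2$, the third agent is the leader, and $q=1$. The heads are lifted to level $h_3=28$. The only other operation that acts is $\Lift((1,28),21)$. The final positions are $(0,28)$, $(-1,21)$ and $(-2,-49)$.

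\medskip
The program has at most $M^2n$ operations, and all its paths, forces and offsets are $O(M^2n^2)$. We implement it by Lemmas \ref{L-lift} and \ref{L-track}, with $\kappa=\eta/(3M^2n)$. Since $3\eta\le1/32$, the hypothesis of Lemma \ref{L-track} holds throughout. The swarm ends $3\eta$-close to the configuration of Lemma \ref{L-rank}.

\subsection{Aligning the agents in a column}

The levels depend only on $(q,m)$, which we call the \emph{scenario}. Let $X^{q,m}$ be the configuration with these ordinates and with all abscissae equal to $0$. We now erase the addresses.

\begin{lemma}\label{L-column}
There is a signal of cost polynomial in $n,M,1/\eta$, the same for all scenarios, after which the swarm is $5\eta$-close to $X^{q,m}$.
\end{lemma}

\PB
Take a potential that equals $y_1^2/2$, where $y=(y_1,y_2)$, on a disc of radius $O(M^2n^2)$. Choose the disc to contain all vectors with $|y_1|\le M+1$ and $|y_2|\le2h_{Mn}+1$. Put $\Theta=\lceil\log(2(M+1)/\eta)\rceil$ and $\Delta=1/\lceil4E\Theta/\eta\rceil$, and send $\Theta/\Delta$ cycles.

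The levels of two agents of the same type differ by at least $1$. So the weights $\alpha$ vanish as long as the ordinates are within $4\eta$ of their reference values. The synthesized force is horizontal, and the ordinates therefore change only through the errors, by at most $E\Delta\Theta\le\eta$ in all. The abscissae satisfy (\ref{shrink}), with initial diameter at most $M+1$. By induction the offsets stay in the chosen disc, the vertical errors stay at most $4\eta$, and the final horizontal diameter is at most $\eta$.
\PE

\subsection{From the column to the pattern}

The controller does not know the scenario, so it steers all the scenarios with $m<n/2$ at once. Let $Z$ be a pattern of diameter at most $D$, let $0<\varepsilon\le R\le D$, and put
\[
\zeta=\frac{\varepsilon}{32D}\le\min\Big(\frac1{32},\frac{\varepsilon}{16}\Big).
\]

\begin{lemma}\label{L-final}
There are two plans and a margin $\mu\le\zeta$ with the following property. For every scenario with $0\le q<M$ and $1\le m<n/2$ there are two consecutive motions that obey these plans with margin $\mu$. They lead from a translate of $X^{q,m}$ to a configuration that forms $Z$ within $\varepsilon/2$ and whose mutual distances are at least $R+2\zeta$. The paths, the forces, the offsets and $1/\mu$ are bounded by a polynomial in $n,M,D,1/\varepsilon$.
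\end{lemma}

\PB
\emph{The tree pairs.} In each scenario, call a pair a \emph{tree pair} if it contains a head. The tree pairs form a spanning tree on the agents. We claim that, in the columns $X^{q,m}$, the offset of a tree pair differs from the offset of every other pair, in the same or in another scenario. These offsets are lattice points, so they then differ by at least $1$.

By (\ref{sums}) it suffices to compare sums of the same kind. A sum of a head and a non-head determines the level of the non-head and the index $qn+t$ of the head, where $0\le t\le n-2$. For the head leader $t=n-m-1>n/2-1$, and for the head follower $t=m-1<n/2-1$. So the sum determines $q$, $m$ and the pair. The sum for two heads lies in $[2h_{qn},2h_{(q+1)n})$, which determines $q$. For fixed $q$ the two indices have a constant sum. By strict convexity of $\ell\mapsto h_\ell$, the level sum is then strictly decreasing in $m$ for $m<n/2$. This proves the claim.

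\emph{The motions.} Dilate $Z$ about one of its points by the factor $1+\varepsilon/(4D)$. Each point moves by at most $\varepsilon/4$, and the mutual distances become at least $R+4\zeta$. In each scenario, match the agents to the dilated points in the order of their ordinates, breaking ties arbitrarily. Choose the position of each agent uniformly in the disc of radius $\zeta$ about its point, independently for all agents and scenarios. Call the result $Y^{q,m}$. It forms $Z$ within $\varepsilon/2$, and its mutual distances are at least $R+2\zeta$. The two motions are the affine interpolations
\[
X^{q,m}\ \longrightarrow\ 3Y^{q,m}\ \longrightarrow\ Y^{q,m},
\]
with the centroid subtracted at each time.

Condition (iii) is clear for the second motion. For the first, take two agents whose difference in the column is $(0,H)$ with $H\ge1$. The difference $v$ of their dilated points has $|v|\ge1/2$ and nonnegative ordinate. Hence
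\[
|(1-t)(0,H)+3tv|^2\ge(1-t)^2+\tfrac94t^2\ge\tfrac9{13}.
\]
Their distance is thus at least $\sqrt{9/13}-6\zeta>R+1/8$.

\emph{Separation of the offsets.} Take a tree pair and any other pair, in the same or in another scenario. Let $v_0$ be the difference of their offsets in the columns, and $v_1$ the difference of their offsets in the configurations $Y$. Then $|v_0|\ge1$ and $|v_1|\le3D$. One of the independent random points enters $v_1$ with coefficient $\pm1$, so $v_1$ has density at most $1/(\pi\zeta^2)$.

Suppose that the segment $[v_0,3v_1]$ meets the disc of radius $3\mu$ about the origin. Then $3v_1$ lies in the cone with apex $v_0$ that is tangent to this disc. So its distance from the line $\mathbb Rv_0$ is at most
\[
\frac{3\mu}{|v_0|}\,|3v_1-v_0|\le3\mu(9D+1).
\]
This confines $v_1$ to a set of area $O(D^2\mu)$, and the event has probability $O(D^2\mu/\zeta^2)$. There are at most $(Mn^3)^2$ choices of two pairs. Take $\mu=c_0\zeta^2/(DMn^3)^2$ with a small absolute constant $c_0>0$. Then we can fix the $Y^{q,m}$ so that none of these events occurs. In particular $|v_1|\ge\mu$ in every case. During both motions, the offset of each tree pair is now at least $\mu$ away from every other offset of every scenario.

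\emph{The plans.} For each motion, the handles are the offsets of all tree pairs of all scenarios. Conditions (i) and (ii) have just been proved. In each scenario the velocities of the agents sum to zero. So (iv) is a flow problem on a tree, and it has a solution: the force on a tree pair is the sum of the velocities in the component that contains its leader when that edge is deleted. These forces are polynomially bounded.
\PE

\subsection{Forming the pattern}\label{assemble}

The remaining scenarios are handled by a symmetry.

\begin{lemma}\label{L-sym}
If $p(t)$ solves (\ref{model}), then $p_i'(t)=\int_0^tu-p_i(t)$ solves (\ref{model}) with the same signal and with $b_i$ replaced by $1-b_i$.
\end{lemma}

\PB
Distances are unchanged, and $\dot p_i'=\sum_j\sigma_{ij}(p_j'-p_i')+(1-b_i)u$.
\PE

The four stages together give the following deterministic statement.

\begin{theorem}\label{T-main}
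Let $n\ge3$, $k\ge2$ and $0<\varepsilon\le R\le D$, and let $Z$ be a pattern of diameter at most $D$. There is a signal of $k$ transmissions, of cost polynomial in $n$, $2^k$, $D/R$ and $R/\varepsilon$, such that the following holds for every initial configuration of diameter at most $D$, every regular reception record and every solution of (\ref{model}).
\begin{enumerate}
\item[a)] If $m<n/2$, then at the end of the signal the swarm forms $Z$ within $\varepsilon$.
\item[b)] If $m>n/2$, then at the end of the signal the swarm forms $-Z$ within $\varepsilon$.
\end{enumerate}
In both cases all final distances exceed $R$, so the swarm stays at rest from then on.
\end{theorem}

\PB
Take $\mu$ from Lemma \ref{L-final}. It does not depend on $\eta$, so we may put $\eta=\mu/100$. After the addressing, the ranking and Lemma \ref{L-column}, the swarm is $5\eta$-close to $X^{q,m}$. Implement the two plans of Lemma \ref{L-final} by Lemma \ref{L-track}, with $\kappa=\eta$. This is allowed because $7\eta\le\mu/8$.

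If $m<n/2$, the swarm ends $7\eta$-close to $Y^{q,m}$. Since $7\eta<\zeta\le\varepsilon/16$, it forms $Z$ within $\varepsilon$ and its mutual distances exceed $R$. If $m>n/2$, apply this conclusion to the solution $p'$ of Lemma \ref{L-sym}. Its record is regular, and it has $n-m<n/2$ leaders in the last transmission. Every stage has polynomial cost.
\PE

\begin{theorem}\label{T-prob}
Let the entries of the reception record be independent and equal to $1$ with a fixed probability $\beta\in(0,1)$. Let $0<\delta<1$ and
\[
k=\Big\lceil\frac{\log(n^2/\delta)}{2\beta(1-\beta)}\Big\rceil .
\]
For $n,Z,D,\varepsilon$ as in Theorem \ref{T-main} there is a signal of $k$ transmissions, of cost polynomial in $n$, $1/\delta$, $D/R$ and $R/\varepsilon$, with the following effect on all initial configurations of diameter at most $D$.
\begin{enumerate}
\item[a)] If $\beta\ne1/2$, the swarm comes to rest forming $Z$ within $\varepsilon$ with probability at least $1-\delta-4e^{-cn}$, where $c=\min\{\beta,\,1-\beta,\,2(\beta-\frac12)^2\}$.
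\item[b)] If $\beta=1/2$, it comes to rest forming $Z$ or $-Z$ within $\varepsilon$ with probability at least $1-\delta-2^{2-n}-n^{-1/2}$.
\end{enumerate}
\end{theorem}

\PB
Two given rows agree with probability $(1-2\beta(1-\beta))^k\le\delta/n^2$. So all rows are distinct with probability at least $1-\delta$.

Let $\beta<1/2$. The first column is constant with probability at most $2(1-\beta)^n$, and $m=0$ has probability $(1-\beta)^n$. By Hoeffding's inequality, $m\ge n/2$ has probability at most $e^{-2(1/2-\beta)^2n}$. Now apply Theorem \ref{T-main}a. For $\beta>1/2$ use the signal for $-Z$ and Theorem \ref{T-main}b. For $\beta=1/2$, a given column is constant with probability $2^{1-n}$, and $m=n/2$ has probability at most $n^{-1/2}$.

Finally, $2^k$ is polynomial in $n/\delta$ for fixed $\beta$.
\PE

\noindent\textbf{Note 1.} The controller need not be able to trigger the changes of leaders. Suppose that each agent redraws its status at the times of its own Poisson process of rate $\lambda$. Let $T$ be the total duration of the transmissions, and insert pauses of length $\lambda^{-1}\log(nk/\delta)$. Except with probability $\delta+n\lambda T$, every agent redraws in every pause and none redraws during a transmission. So Theorem \ref{T-prob} holds with this extra failure probability.

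\medskip
\noindent\textbf{Note 2.} Speed is measured here against a gathering gain of $1$. If the sum in (\ref{model}) is multiplied by a gain $G$, then the signal $Gu(Gt)$ has the same effect. Any prescribed speed limit is therefore enough if the gain is correspondingly small.

\subsection{Scaled influence}\label{scaled}

In the scaled model of \cite{SB}, the sum in (\ref{model}) is divided by the number of neighbors of agent $i$, if there are any. We again convexify the right-hand side at its discontinuities.

\begin{theorem}\label{T-scaled}
Theorems \ref{T-main} and \ref{T-prob} hold for scaled influence, provided that the initial diameter is less than $R$ and the points of $Z$ are at least $2R$ apart.
\end{theorem}

\PB
Replace the gathering signal by silence. The graph is complete, so all distances decay like $e^{-nt/(n-1)}$. Carry out the rest of the construction for the pattern $Z/2$ and the accuracy $\varepsilon/2$, but multiply all pulses, reference configurations, handles and forces by $2$.

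The analysis of the pulses and pauses used only (\ref{slow}) and the convex hull property, and both hold for scaled influence. During every cycle, agents of the same type are now more than $2R$ apart. So each agent has at most one other agent within distance $R$, the scaling factor is $1$, and Theorem \ref{T-cycle} applies. Lemma \ref{L-sym} holds with the same proof.
\PE

\section{Steering a pattern}\label{steer}

Theorem \ref{T-main} fixes the shape of the swarm and not its location. We now show that the steering law of \cite{SB}, motion by the fraction $n_l/n$ of the command, is compatible with any pattern whose spacing exceeds $R$. The shape is restored at the end of the transmission; it is not kept during it.

\begin{theorem}\label{T-steer}
Let $Z$ have diameter at most $D$, and let $0<\mu\le R$. Suppose that $|z_i-z_j|\ge R+\mu$ for $i\ne j$, and that any two of the vectors $z_j-z_i$ are either equal or at least $\mu$ apart. For every $w\in\mathbb R^2$ and $0<\eta\le\mu/16$ there is a single transmission, of cost polynomial in $n$, $D/R$, $|w|/R$ and $R/\eta$, with the following property. If the swarm forms $Z$ within $\mu/16$ and $0<n_l<n$, then after the transmission it forms $Z$ within $\eta$, and its centroid has moved by exactly $(n_l/n)\,w$.
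\end{theorem}

\PB
Let $\Theta=\lceil8|w|/\eta+\log(4/\eta)\rceil$ and $v=w/\Theta$. Put
\[
g_t(y)=\frac12\sum_d\chi\Big(\frac{y-d-tv}{\mu}\Big)\,|y-d-tv|^2,
\]
where $d$ runs over the distinct vectors $z_j-z_i$, $i\ne j$. Take $\rho=D+|w|+1$ and $\Delta=1/\lceil16E/\eta\rceil$, and send the cycles for $g_0,g_\Delta,\dots,g_{\Theta-\Delta}$.

Before the cycle for $g_t$ put $\varrho_i=p_i+b_itv-z_i$. Initially $\diam(\varrho)\le\mu/8$. While this bound holds, the weights $\alpha$ vanish and $\nabla g_t(p_j-p_i)=\varrho_j-\varrho_i$ for every pair. By (\ref{euler}) and Lemma \ref{L-contract},
\[
\diam(\varrho^+)\le(1-\Delta)\diam(\varrho)+\Delta|v|+2E\Delta^2\le(1-\Delta)\diam(\varrho)+\Delta\eta/4 .
\]
So the bound persists, and $\diam(\varrho)\le\eta/2$ after the last cycle. Finish with a pulse of duration $\eta/n$ and $\int u=w$. By (\ref{slow}) it takes agent $i$ to within $\eta/2$ of $z_i+\varrho_i$.

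The interactions cancel in the sum of the equations (\ref{model}), and the whole signal has integral $w$. This gives the displacement of the centroid.
\PE

\section{Limits of blind broadcast control}\label{limits}

Several features of Theorems \ref{T-main} and \ref{T-prob} are unavoidable, even when the initial configuration is known.

\begin{theorem}\label{T-limits}
Let all the agents start at one point, and fix any signal.
\begin{enumerate}
\item[a)] If $|u|\le nR$ at all times, then all distances stay below $R$.
\item[b)] There is a solution in which agents with equal rows of the record coincide at all times. So a signal that separates all the agents in every solution needs distinct rows, and hence $k\ge\log_2n$.
\item[c)] Let $\beta=1/2$, and suppose that no configuration forms both $Z$ and $-Z$ within $\varepsilon$. Then the records for which every solution ends by forming $Z$ within $\varepsilon$ have probability at most $1/2$.
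\item[d)] Suppose that visibility is unlimited, or that the agents do not interact at all. Let the points of $Z$ be more than $4\varepsilon$ apart. Then, for every $\beta$, the swarm ends by forming $Z$ within $\varepsilon$ with probability at most $n!/(n-1)^{n-1}=O(n^{3/2}e^{-n})$.
\end{enumerate}
\end{theorem}

\PB
a) This is the bound of \cite{SB}. While the graph is complete, $\frac{d}{dt}(p_i-p_j)=-n(p_i-p_j)+(b_i-b_j)u$, and so $|p_i-p_j|\le R(1-e^{-nt})$.

b) Replace each class of equal rows by one point, weighted by the size of the class. A solution of this reduced system gives the required solution of (\ref{model}).

c) A record and its complement are equally likely. By Lemma \ref{L-sym}, if one of them always leads to $Z$, then the other always leads to $-Z$.

d) Let $T$ be the final time. With unlimited visibility,
\[
p_i(T)-p_j(T)=W_i-W_j,\qquad W_i=\int_0^Te^{-n(T-t)}b_i(t)u(t)\,dt .
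\]
Without interaction the same holds with the exponential omitted. In both cases the $W_i$ are independent and identically distributed. Condition on $W_1$, and fix the point $z_a$ that is assigned to agent $1$. For success, $W_2,\dots,W_n$ must fall one each into the $n-1$ disjoint discs of radius $2\varepsilon$ about the points $W_1+z_j-z_a$, $j\ne a$. If these discs have probabilities $\pi_j$, this event has probability $(n-1)!\prod_j\pi_j\le(n-1)!/(n-1)^{n-1}$. Now sum over $a$.
\PE

By part d), pattern formation fails both when every agent sees all the others and when it sees none. The finite visibility range is what makes it possible.

\section{Summary and directions for future research}\label{summary}

We showed that the swarm of \cite{SB}, with uniform influence, can be arranged by a blind controller into any pattern with spacing at least $R$, up to translation and to any accuracy. One signal of polynomial cost serves all initial configurations within a given diameter. For a fixed reception probability $\beta\ne1/2$ it succeeds with high probability when $n$ is large, and the logarithmic order of the number of transmissions cannot be improved. For $\beta=1/2$ a half-turn remains undetermined.

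Our signals are fast, the degrees of the polynomials are large and have not been optimized, and the agents are treated as points that may pass through each other. Three questions remain open here. The first is whether speeds of order $nR$, the necessary order by Theorem \ref{T-limits}a, are already sufficient. The second is which patterns can be formed when the leaders change many times during a cycle. The third is whether Theorem \ref{T-scaled} extends to arbitrary initial configurations and to spacings between $R$ and $2R$.

\appendix

\section{Inverting the visibility kernel}\label{app}

We prove Lemma \ref{L-deconv}. Below, $c_1,c_2,C$ denote positive absolute constants.

Almost everywhere $K=-\nabla\psi$, where $\psi(y)=\frac12\max(R^2-|y|^2,0)$. We use the following classical facts about the Bessel function $J_2$ \cite{Wat}.
\begin{itemize}
\item By Sonine's integral, the Fourier transform of $\psi$ is
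\[
\widehat\psi(\xi)=\int\psi(y)e^{-\mathrm i\xi\cdot y}\,dy=2\pi R^4\,\frac{J_2(R|\xi|)}{(R|\xi|)^2}.
\]
\item The positive zeros of $J_2$ are simple, larger than $5$, and more than $\pi$ apart. We denote their set by $\mathcal Z$.
\item $J_2(t)/t^2\to1/8$ as $t\to0$. As $t\to\infty$, $J_2(t)=\sqrt{2/(\pi t)}\cos(t-5\pi/4)+O(t^{-3/2})$, and this expansion may be differentiated.
\end{itemize}
It follows that
\begin{equation}\label{bessel}
|J_2(t)|/t^2\ge c_1(1+t)^{-5/2}\min\{1,\operatorname{dist}(t,\mathcal Z)\}\qquad(t>0).
\end{equation}

\emph{Choice of the square.} We choose a lattice of frequencies that avoids the zeros of $\widehat\psi$. Let $t$ be uniform on an interval $[t_0,2t_0]$, and let $0<\theta\le1$. Then $\operatorname{dist}(t,\mathcal Z)<\theta$ has probability at most $2\theta$. Indeed, the probability is $0$ if $t_0\le2$, and otherwise it is at most $2\theta(2t_0+1)/(\pi t_0)$.

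Choose $\omega$ uniformly in $[\pi/(4\rho),\pi/(2\rho)]$. For each $v\in\mathbb Z^2\setminus\{0\}$ apply the last estimate to $t=R\omega|v|$ and $\theta=|v|^{-3}/100$. Since $\sum_{v\ne0}|v|^{-3}<14$, there is an $\omega$ for which none of these events occurs. For this $\omega$, (\ref{bessel}) gives
\[
|\widehat\psi(\omega v)|\ge c_2|v|^{-11/2}\qquad\text{for all }v\ne0 .
\]
Let $Q=[-\pi/\omega,\pi/\omega]^2$. Its half-side lies between $2\rho$ and $4\rho$.

\emph{Inversion.} Expand $g=\sum_vg_ve^{\mathrm i\omega v\cdot y}$ on $Q$. Eight integrations by parts give $|g_v|\le CA\rho^8|v|^{-8}$ for $v\ne0$. Therefore the series
\[
\varphi(y)=-\sum_{v\ne0}\frac{g_v}{\widehat\psi(\omega v)}\,e^{\mathrm i\omega v\cdot y}
\]
converges absolutely. Its sum is real and periodic, has mean zero on $Q$, and satisfies $\sup|\varphi|=O(A\rho^8)$. Term by term, $\psi*\varphi=g_0-g$ on $Q$. Hence $K*\varphi=\nabla g$ in the interior of $Q$.

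\emph{Positivity.} Since $|Q|\le64\rho^2$, we can choose $C_0$ so that $\Lambda=C_0A\rho^{10}\ge|Q|\sup|\varphi|$. Put
\[
\nu=\frac1{|Q|}+\frac{\varphi}{\Lambda}\quad\text{on }Q,\qquad\nu=0\quad\text{elsewhere}.
\]
Then $\nu$ is a probability density, and $\nu\le2/|Q|\le1$. If $|c|\le\rho$, the disc of radius $R$ about $c$ lies in $Q$. The constant part of $\nu$ then contributes nothing to $K*\nu$, because $K$ is odd. So $(K*\nu)(c)=\nabla g(c)/\Lambda$.
\PE

\end{document}
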